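\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hW}{\widehat W}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{Third-Order Asymptotics of Variable-Length Feedback Codes with a Moment Constraint on the Decoding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider variable-length feedback codes over a discrete memoryless channel whose decoding time $\tau$ satisfies $\E{\tau^p}\le N^p$ for a fixed $p>0$. Let $C>0$ be the capacity, $C_1$ the largest Kullback--Leibler divergence between two rows of the channel, and $\eps$ the error probability. For $p=1$ and $C_1<\infty$, Yavas (2026) shows that the logarithm of the largest codebook size is $\frac{NC}{1-\eps}-\frac{C}{C_1}A+o(A)$, where $A=\max\{\log N,\log\frac1\eps\}$. We determine this logarithm to within $O(1)$ for every $p$, uniformly over $\eps\ge e^{-C_1N}$ bounded away from one. The result covers all channels with $C_1<\infty$. It also covers those with $C_1=\infty$, provided that $p\le1$ or the maximal dispersion is positive. For $p\le1$, the second-order term is $-\frac{C}{C_1}A$. For $p>1$ and fixed $\eps$, that term moves to third place. The second-order term is then positive, grows as $N^{\frac{p-1}{2p-1}}$, and has a coefficient given by the dispersion and a channel-independent optimal stopping problem for Brownian motion. A bound on the second moment, for example, produces a term of order $N^{1/3}$. The optimal code lets the transmitter abandon a message when the early noise is unfavorable. We also show that, for $p>1$, the errors of every second-order-optimal code occur on the time scale $N^{\frac{2p-2}{2p-1}}$, in the sense of the $p$th moment.
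\end{abstract}

\section{Introduction}

In variable-length feedback (VLF) coding, the transmitter sees the past channel outputs and the receiver chooses when to decode. The usual measure of delay is the mean of the decoding time $\tau$. Consider a discrete memoryless channel (DMC) with capacity $C>0$, and let $C_1$ be the largest Kullback--Leibler divergence between two of its rows. Burnashev~\cite{Burnashev} shows that the best error exponent per unit of mean delay at rate $R$ is $C_1(1-\frac RC)$. Yamamoto and Itoh~\cite{YI} reach this exponent by alternating communication with confirmation, and Berlin \emph{et al.}~\cite{Berlin} give a converse with the same two parts. Truong and Tan~\cite{TT} treat the moderate-deviations regime.

Let $M_1^*(N,\eps)$ be the largest number of messages compatible with $\E{\tau}\le N$ and error probability $\eps$. For fixed $\eps$, Polyanskiy, Poor, and Verd\'u~\cite{PPV} prove that
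\begin{align}
\frac{NC}{1-\eps}-\log N+O(1)\le\log M_1^*(N,\eps)\le\frac{NC}{1-\eps}+O(1).
\end{align}
For $C_1<\infty$, Yavas and Tan~\cite{YT} replace $-\log N$ in the lower bound by $-\frac C{C_1}\log N-\log\log N$. Posterior matching removes the $\log\log N$ term for several classes of binary-input channels~\cite{Yang,YavasPM}.

The closest earlier result, and the sharpest converse known to us, is due to Yavas~\cite[Th.~1]{Yavas}. Suppose that $C_1<\infty$, that $\eps$ is bounded away from one, and that $\log\frac1\eps\le(C_1-\eta)N$ for a fixed $\eta>0$. Then
\begin{align}
\log M_1^*(N,\eps)=\frac{NC}{1-\eps}-\frac C{C_1}A+o(A),\qquad A\triangleq\max\left\{\log N,\log\frac1\eps\right\}.\label{eq:yavas}
\end{align}
The channel dispersion does not appear in~\eqref{eq:yavas}. The codes that attain it spend nearly all of their error probability by stopping at time zero.

The mean does not penalize variability of the delay. Other criteria that have been studied include a hard deadline~\cite{Kim}, a bound on the probability of excess delay~\cite{APV}, and a limit on the number of decoding times~\cite{YKE}. The direct generalization of the mean is a bound on $\E{\tau^p}$. The case $p=2$, for instance, controls the waiting time of messages that queue for the channel. We are not aware of a second-order result under this constraint for any $p\ne1$.

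\subsection{Main Contributions}

Let $M_p^*(N,\eps)$ be the largest number of messages under $\E{\tau^p}\le N^p$, where $p>0$ is fixed, and let $V$ be the maximal dispersion of the channel. Assume that $V>0$ if $p>1$, which is automatic when $C_1<\infty$. With $T=N(1-\eps)^{-1/p}$, we prove that
\begin{align}
\log M_p^*(N,\eps)=CT+1\{p>1\}\,\frac{\kappa_p(\eps)}{1-\eps}\left(\frac{pV^p}{C}\right)^{\frac1{2p-1}}T^{\frac{p-1}{2p-1}}-\frac C{C_1}A+O(1),\label{eq:intro}
\end{align}
uniformly over $\eps\ge e^{-C_1N}$ bounded away from one. Here, $\kappa_p(\eps)>0$ is the value of an optimal stopping problem for Brownian motion and does not depend on the channel.

The case $p=1$ of~\eqref{eq:intro} contains~\eqref{eq:yavas} and reduces its remainder to a constant. Our main finding is the new term for $p>1$. It shows that the mean is the largest moment for which the second-order term at fixed $\eps$ is at most logarithmic. For every larger moment, the dispersion returns, and it increases the codebook size.

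The exponent has an informal explanation. A transmitter that waits $t$ channel uses before giving up sees fluctuations of order $\sqrt t$ in the information density, and it can give up on the unfavorable ones. The wait uses $t^p$ of the moment budget, which is worth about $t^p/N^{p-1}$ nats. For $p>1$, the two effects balance at $t\approx N^{\frac{2p-2}{2p-1}}$. A related gain from discarding unfavorable realizations appears in variable-length compression with errors~\cite{KPV}. There, the encoder sees the whole source block at no cost, so no stopping problem arises.

The converse rests on a lower bound on the elapsed time that holds along every sample path. It takes the place of the R\'enyi-entropy and extrinsic Jensen--Shannon arguments of~\cite{Yavas}. Its split into two phases follows~\cite{Burnashev,Berlin}, and it tracks the log-odds of the true message, as in~\cite{NJW,Yang}. The main obstacle is that feedback lets the encoder steer the variance of the information density. This effect is known from fixed-length coding, where Wagner \emph{et al.}~\cite{WSA} analyze it through controlled diffusions. We remove the excess variance by damping the relevant martingale, and we charge the removed part to the capacity that the encoder loses. Skorokhod embedding and Brownian scaling then identify $\kappa_p$ with a bounded error.

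The code for achievability combines the threshold decoder of~\cite{PPV} with the sequential confirmation of~\cite{YT}. We repeat the confirmation at unit-spaced thresholds, which avoids the $\log\log N$ loss. The transmitter announces that it gives up by a run of one input symbol, a signaling device taken from~\cite{Kudryashov,BNZ}.

Finally, for $p>1$, $V>0$, and fixed $\eps$, we find the $p$th moment of the decoding time on the error event for every second-order-optimal code. This complements~\cite[Th.~2]{Yavas}, which shows for $p=1$ that errors occur after $o(N)$ channel uses on average.

\subsection{Paper Organization}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model, and Section~\ref{sec:main} gives the results. Section~\ref{sec:support} prepares the converse, which is completed in Section~\ref{sec:converse}. Section~\ref{sec:timing} proves the result on the timing of errors, and Section~\ref{sec:conclusion} lists open questions. The code construction and the auxiliary proofs are in the appendices.

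\section{Notation and Definitions}\label{sec:notation}

Logarithms are natural, $[M]\triangleq\{1,\ldots,M\}$, $x^+\triangleq\max\{x,0\}$, and $x\wedge y\triangleq\min\{x,y\}$. We write $\E{X;\mc A}$ for $\E{X1\{\mc A\}}$ and $P\psi$ for $\sum_yP(y)\psi(y)$. The standard normal density and tail function are $\varphi$ and $Q$. For a martingale $S$, the sum of the conditional variances of its first $n$ increments is $\langle S\rangle_n$.

The DMC has finite alphabets $\mc X$ and $\mc Y$ and rows $P_x\triangleq P_{Y|X=x}$. Every output is assumed to be reachable from some input. The capacity is $C>0$, and
\begin{align}
C_1\triangleq\max_{x,x'}D(P_x\|P_{x'})\in[C,\infty].
\end{align}
When $C_1=\infty$, we read $\frac C{C_1}$ and $e^{-C_1N}$ as zero. When $C_1<\infty$, every row has full support.

Let $P_Y^*$ be the capacity-achieving output distribution, which is unique and has full support. Define
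\begin{align}
\imath(x;y)\triangleq\log\frac{P_x(y)}{P_Y^*(y)},\qquad d_x\triangleq C-D(P_x\|P_Y^*),\qquad V_x\triangleq\operatorname{Var}_{Y\sim P_x}[\imath(x;Y)].
\end{align}
Then $d_x\ge0$ for all $x$, and an input distribution achieves capacity if and only if it is supported on $\{x:d_x=0\}$ and induces $P_Y^*$~\cite[Sec.~4.5]{Gallager}. The maximal dispersion is
\begin{align}
V\triangleq\max\Big\{\sum_xP_X(x)V_x:\ P_X\text{ achieves capacity}\Big\},
\end{align}
and $P_X^*$ denotes a maximizer. If $C_1<\infty$, then $V>0$. Indeed, $d_x=V_x=0$ for a row of full support would force $P_x=e^CP_Y^*$.

We fix a constant $b\ge1$ that bounds $|\imath(x;y)|$ whenever $P_x(y)>0$. If $C_1<\infty$, we take $b$ to bound every $|\log\frac{P_x(y)}{P_{x'}(y)}|$ as well. Note that $b\ge C$.

The letters $K$ and $c$ denote positive constants that depend only on the channel, on $p$, and on the number $\bar\eps$ in Theorem~\ref{thm:main}. They may change from line to line. Increments are called \emph{bounded} if they are at most $K$ in absolute value. A non-negative random variable is \emph{tame} if each of its moments is bounded by a constant that depends only on the order of the moment and on the same three parameters. The letter $G$ denotes a tame variable, which may also change from line to line. Sums and powers of tame variables are tame.

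\section{Problem Formulation}\label{sec:problem}

We use the code model of~\cite{PPV,Yavas} and change only the delay constraint.

\begin{definition}\label{def:code}
Let $p>0$. An $(N,M,\eps)_p$-VLF code for a message $W$ that is uniform on $[M]$ has the following parts.
\begin{enumerate}
\item A random variable $U$ with at most three values, independent of $W$ and known at both ends.
\item Encoders $X_t=\mathsf f_t(U,W,Y^{t-1})$ for $t\ge1$. Given $(U,W,Y^{t-1})$, the output $Y_t$ has law $P_{X_t}$.
\item A stopping time $\tau\in\{0,1,\ldots\}$ of the filtration $\mc F_t\triangleq\sigma(U,Y^t)$, and an estimate $\hW=\mathsf g_\tau(U,Y^\tau)$.
\end{enumerate}
They must satisfy
\begin{align}
\E{\tau^p}\le N^p,\qquad \Prob{\hW\ne W}\le\eps.
\end{align}
The largest $M$ for which such a code exists is $M_p^*(N,\eps)$.
\end{definition}

The limit on the size of $U$ entails no loss, by the argument of~\cite[Th.~19]{PPV}. For a general $U$, the pair $(\E{\tau^p},\mathbb P[\hW\ne W])$ lies in the convex hull of its conditional values given $U$. By Carath\'eodory's theorem, it is a mixture of three of them. We therefore use a general $U$ in constructions.

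The transmitter's filtration is $\mc K_t\triangleq\sigma(U,W,Y^t)$.

\section{Main Results}\label{sec:main}

\subsection{The Fundamental Limit for Every Moment}

Let $B$ be a standard Brownian motion. A \emph{randomized stopping time} is a $[0,\infty]$-valued stopping time of the filtration generated by $B$ and an independent uniform variable, called the seed, that is known at time zero. Any countable family of independent uniform variables can serve as one seed. For $p>1$ and $q\in[0,1)$, define
\begin{align}
\kappa_p(q)\triangleq\sup\Big\{\E{B_u-u^p;\,u<\infty}:\ u\text{ is a randomized stopping time},\ \Prob{u<\infty}=q\Big\}.\label{eq:kappa}
\end{align}
Set $T\triangleq N(1-\eps)^{-1/p}$, and let $A$ be as in~\eqref{eq:yavas}. For $p>1$, define
\begin{align}
\gamma\triangleq\frac{p-1}{2p-1}\in\left(0,\frac12\right),\qquad r\triangleq\left(\frac{pV^p}{C}\right)^{\frac1{2p-1}}T^\gamma,\qquad\Gamma\triangleq\frac{r\kappa_p(\eps)}{1-\eps}.
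\end{align}
For $p\le1$, set $\Gamma\triangleq0$.

\begin{theorem}\label{thm:main}
Fix $p>0$, $\bar\eps\in(0,1)$, and a DMC with $C>0$. If $p>1$, assume that $V>0$, as is always the case when $C_1<\infty$. There are constants $K$ and $N_0$, depending only on the channel, $p$, and $\bar\eps$, such that
\begin{align}
\left|\log M_p^*(N,\eps)-\left(CT+\Gamma-\frac C{C_1}A\right)\right|\le K\label{eq:main}
\end{align}
for all $N\ge N_0$ and all $\eps\in(0,\bar\eps]$ with $\eps\ge e^{-C_1N}$.
\end{theorem}

\begin{IEEEproof}
The upper bound is proved in Section~\ref{sec:converse} and the lower bound in Appendix~\ref{app:ach}.
\end{IEEEproof}

We do not have a closed form for $\kappa_p$. The next proposition bounds it explicitly and gives its exact behavior near zero. For $z\ge0$, let
\begin{align}
F_p(z)\triangleq\max_{x\ge0}\{zx-x^{2p}\}=(2p-1)\left(\frac z{2p}\right)^{\frac{2p}{2p-1}}.
\end{align}

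\begin{proposition}\label{prop:kappa}
Let $p>1$. Then $\kappa_p(0)=0$, and the following statements hold.
\begin{enumerate}
\item[(a)] For $q\in(0,1)$,
\begin{align}
0<qF_p\left(\frac{\varphi(Q^{-1}(q))}q\right)\le\kappa_p(q)\le qF_p\left(\sqrt{2\log\frac1q}\right)\le K\sqrt q.
\end{align}
The ratio of the two bounds that involve $F_p$ tends to one as $q\to0$.
\item[(b)] If $u^p$ in~\eqref{eq:kappa} is replaced by $wu^p$ with $w>0$, the supremum becomes $w^{-\frac1{2p-1}}\kappa_p(q)$.
\item[(c)] For $0\le q\le\eps<1$ with $\eps>0$,
\begin{align}
\frac q\eps\kappa_p(\eps)\le\kappa_p(q)\le\frac{1-q}{1-\eps}\kappa_p(\eps).
\end{align}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:kappa}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Consider a DMC with $C>0$ and $C_1<\infty$, and let $N\to\infty$.
\begin{enumerate}
\item For fixed $\eps\in(0,1)$,
\begin{align}
\log M_1^*(N,\eps)&=\frac{NC}{1-\eps}-\frac C{C_1}\log N+O(1),\\
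\log M_2^*(N,\eps)&=\frac{NC}{\sqrt{1-\eps}}+\frac{\kappa_2(\eps)}{(1-\eps)^{7/6}}\left(\frac{2V^2N}C\right)^{1/3}-\frac C{C_1}\log N+O(1).
\end{align}
\item For $p>1$ and $\eps=N^{-\beta}$ with $\beta>0$ fixed, the term $\Gamma$ in~\eqref{eq:main} satisfies
\begin{align}
\Gamma=(1+o(1))(2p-1)\left(\frac pC\right)^{\frac1{2p-1}}\left(\frac{\beta V\log N}{2p^2}\right)^{\frac p{2p-1}}N^{\gamma-\beta}.
\end{align}
\item For every $p>0$, uniformly over $e^{-C_1N}\le\eps\le\frac1N$,
\begin{align}
\log M_p^*(N,\eps)=NC-\frac C{C_1}\log\frac1\eps+O(1).
\end{align}
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Part 1 is Theorem~\ref{thm:main} with $p=1$ and $p=2$. Part 2 follows from Proposition~\ref{prop:kappa}(a) and $T/N\to1$. In part 3, $T=N+O(1)$, and $\Gamma\le Kr/\sqrt N\le K$ when $p>1$.
\end{IEEEproof}

By part 2, the new term dominates $\log N$ exactly when $\beta<\gamma$, and it vanishes when $\beta>\gamma$. By part 3, once $\eps\le\frac1N$, controlling a higher moment of the delay costs only a bounded number of nats.

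\subsection{Timing of the Errors in Optimal Codes}

\begin{theorem}\label{thm:timing}
Fix $p>1$, $\eps\in(0,1)$, and a DMC with $C>0$ and $V>0$. Consider $(N,M,\eps)_p$-VLF codes along a sequence $N\to\infty$ such that $\log M=CT+\Gamma+o(N^\gamma)$. Then $\mathbb P[\hW\ne W]\to\eps$, and
\begin{align}
\E{\tau^p;\,\hW\ne W}=\left(\frac{\kappa_p(\eps)}{2p-1}+o(1)\right)\left(\frac{r^2}V\right)^p.\label{eq:timing}
\end{align}
\end{theorem}

\begin{IEEEproof}
See Section~\ref{sec:timing}.
\end{IEEEproof}

Thus, given an error, the $L^p$ norm of the decoding time has exact order $N^{2\gamma}$. For $p=2$, this order is $N^{2/3}$.

\section{Supporting Results for the Converse}\label{sec:support}

From now on, $N$ is larger than a constant. We measure delay in nats through the cost
\begin{align}
\phi(t)\triangleq\frac{Ct^p}{pT^{p-1}}.
\end{align}
It satisfies $\phi(T)=\frac{CT}p$ and $\phi'(T)=C$. The delay constraint reads
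\begin{align}
\E{\phi(\tau)}\le(1-\eps)\phi(T).\label{eq:budget}
\end{align}
For $p>1$ and $V>0$, the definition of $r$ gives
\begin{align}
\phi(t)=r\left(\frac{Vt}{r^2}\right)^p.\label{eq:phi-r}
\end{align}

\subsection{Two Martingale Tools}

Both tools are standard. See~\cite{Howard} for line-crossing inequalities and~\cite[App.~I]{HH} for Skorokhod embedding. Appendix~\ref{app:tools} proves the forms that we need. We also use Ville's inequality: a non-negative supermartingale that starts at one ever reaches $x>0$ with probability at most $\frac1x$.

\begin{lemma}\label{lem:line}
Let $S$ be a martingale with $S_0=0$, and let $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $S$ has bounded increments, then $|S_n|\le\eta\langle S\rangle_n+G/\eta$ for all $n$.
\item[(b)] If the conditional mean of $\exp\{c|S_n-S_{n-1}|\}$ given the past is at most $K$ for all $n$, then $|S_n|\le\eta n+G/\eta$ for all $n$.
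\end{enumerate}
The variable $G$ may depend on $\eta$, but the bounds on its moments do not.
\end{lemma}

\begin{lemma}\label{lem:embed}
Let $\omega_0,\omega_1,\ldots$ be finite-valued random variables. Let $S$ be a martingale in their natural filtration, with $S_0=0$ and bounded increments. From a Brownian motion $B$ and independent uniform variables $\zeta_0,\zeta_1,\ldots$, one can construct a copy of $(\omega_n)$ and finite times $0=\Theta_0\le\Theta_1\le\cdots$ with the following properties.
\begin{enumerate}
\item[(a)] $\Theta_n$ is a stopping time of $B$ with seed $(\zeta_0,\ldots,\zeta_n)$. This seed and the path of $B$ up to $\Theta_n$ determine $\omega_0,\ldots,\omega_n$.
\item[(b)] $B_{\Theta_n}=-S_n$, and $|B_s-B_{\Theta_n}|\le K$ for $\Theta_{n-1}\le s\le\Theta_n$.
\item[(c)] For each $\eta\in(0,1]$, we have $|\Theta_n-\langle S\rangle_n|\le\eta n+G/\eta$ for all $n$.
\item[(d)] Suppose that $\omega_0$ is constant, that $\omega_1,\omega_2,\ldots$ are i.i.d., and that $S_n-S_{n-1}$ is a fixed function of $\omega_n$. Then $(\omega_j)_{j>n}$ is a function of $(\zeta_j)_{j>n}$ and the increments of $B$ after $\Theta_n$.
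\end{enumerate}
\end{lemma}

\subsection{A Pathwise Bound on the Elapsed Time}

An individual input may have $V_x>V$. The next lemma ties any such excess to a deviation of the output law from $P_Y^*$ or to the use of inputs with $d_x>0$.

\begin{lemma}\label{lem:dual}
There are $\psi:\mc Y\to\mathbb R$ and $\lambda\ge0$ such that $P_Y^*\psi=V$ and $V_x\le P_x\psi+\lambda d_x$ for all $x\in\mc X$.
\end{lemma}

\begin{IEEEproof}
Let $\mc X^*=\{x:d_x=0\}$. The number $V$ is the maximum of $\sum_{x\in\mc X^*}\pi_xV_x$ over $\pi\ge0$ with $\sum_{x\in\mc X^*}\pi_xP_x=P_Y^*$, because this constraint forces $\sum_x\pi_x=1$. Linear programming duality gives $\psi$ with $P_Y^*\psi=V$ and $P_x\psi\ge V_x$ on $\mc X^*$. A large $\lambda$ handles the finitely many inputs with $d_x>0$.
\end{IEEEproof}

Fix a code with $M\ge2$, and let its encoder run forever. Let $\rho_m(t)\triangleq\Prob{W=m\mid\mc F_t}$, and let $\overline P_t$ be the law of $Y_t$ given $\mc F_{t-1}$. The log-odds of the true message are
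\begin{align}
Z_t\triangleq\log\frac{\rho_W(t)}{1-\rho_W(t)}\in(-\infty,\infty].
\end{align}

\begin{lemma}\label{lem:path}
There is a $(\mc K_t)$-martingale $S$, with $S_0=0$ and bounded increments, such that almost surely
\begin{align}
Ct\ge\log M+\frac C{C_1}a-(a-Z_t)^+-S_t-G\qquad\text{for all integers }t\ge0\text{ and all }a\ge0.\label{eq:path}
\end{align}
If $V>0$, then in addition, for each $\eta\in(0,1]$,
\begin{align}
\langle S\rangle_n\le(V+\eta)n+G/\eta\qquad\text{for all }n\le\frac{\log(M-1)}b.\label{eq:clock}
\end{align}
The moment bounds on $G$ do not depend on the code.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Bayes' rule.} Define
\begin{align}
\xi_t\triangleq\imath(X_t;Y_t)-C+d_{X_t},\qquad R_t\triangleq\sum_{s=1}^t\log\frac{\overline P_s(Y_s)}{P_Y^*(Y_s)},\qquad h_t\triangleq1-\sum_y\sqrt{\overline P_t(y)P_Y^*(y)}.
\end{align}
The $\xi_t$ are bounded $(\mc K_t)$-martingale differences with conditional variances $V_{X_t}$. Since $\rho_W(t)=\frac1M\prod_{s\le t}P_{X_s}(Y_s)/\overline P_s(Y_s)$,
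\begin{align}
Ct=\log M+\log\rho_W(t)-\sum_{s\le t}\xi_s+\sum_{s\le t}d_{X_s}+R_t.
\end{align}
Given $\mc F_{t-1}$, the mean of $\exp\{-\frac12(R_t-R_{t-1})\}$ is $1-h_t\le e^{-h_t}$. Hence, $\exp\{-\frac12R_t+\sum_{s\le t}h_s\}$ is an $(\mc F_t)$-supermartingale. Ville's inequality gives $R_t\ge2\sum_{s\le t}h_s-G$ for all $t$. With $D_t\triangleq\sum_{s\le t}(d_{X_s}+2h_s)$, we obtain
\begin{align}
Ct\ge\log M+\log\rho_W(t)-\sum_{s\le t}\xi_s+D_t-G.\label{eq:step1}
\end{align}

\emph{Step 2: Damping.} We construct $\mc K_{t-1}$-measurable factors $\alpha_t\in[0,1]$ such that $S'_t\triangleq\sum_{s\le t}\alpha_s\xi_s$ satisfies
\begin{align}
Ct\ge\log M+\log\rho_W(t)-S'_t-G\qquad\text{for all }t,\label{eq:step2}
\end{align}
and, if $V>0$, satisfies the inequality in~\eqref{eq:clock} for all $n$. If $V=0$, take $\alpha_t=1$.

Suppose that $V>0$. With $\psi$ and $\lambda$ from Lemma~\ref{lem:dual}, set
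\begin{align}
\beta_t\triangleq\sqrt{\frac V{\max\{V,\overline P_t\psi\}}},\qquad\Lambda_n\triangleq\sum_{t\le n}\left(\beta_t^2V_{X_t}-\lambda d_{X_t}\right),\qquad\Lambda_n^*\triangleq\max_{0\le j\le n}\Lambda_j.
\end{align}
The factor $\beta_t$ is $\mc F_{t-1}$-measurable, and $\Lambda_t^*$ is $\mc K_{t-1}$-measurable. Since $0\le\Lambda_t^*-\Lambda_{t-1}^*\le\beta_t^2V_{X_t}$, we can choose $\alpha_t\in[0,\beta_t]$ with
\begin{align}
\alpha_t^2V_{X_t}=\Lambda_t^*-\Lambda_{t-1}^*.
\end{align}
Then $\langle S'\rangle_n=\Lambda_n^*$.

Lemma~\ref{lem:dual}, $\beta_t\le1$, and $\beta_t^2\overline P_t\psi\le V$ give
\begin{align}
\Lambda_n\le\sum_{t\le n}\beta_t^2P_{X_t}\psi\le Vn+\sum_{t\le n}\beta_t^2\left(\psi(Y_t)-\overline P_t\psi\right)-\sum_{t\le n}\beta_t^2\left(\psi(Y_t)-P_{X_t}\psi\right).
\end{align}
The first sum on the right is an $(\mc F_t)$-martingale, and the second is a $(\mc K_t)$-martingale. Both have bounded increments. Applying Lemma~\ref{lem:line}(b) to each gives $\Lambda_n\le(V+\eta)n+G/\eta$ for all $n$. This bound increases with $n$, so it also holds for $\Lambda_n^*=\langle S'\rangle_n$.

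We next bound the removed part $S''_t\triangleq\sum_{s\le t}(1-\alpha_s)\xi_s$. The Cauchy--Schwarz inequality gives $\|\overline P_t-P_Y^*\|_1^2\le8h_t$. Therefore,
\begin{align}
(1-\beta_t)^2\le(1-\beta_t^2)^2\le\frac{(\overline P_t\psi-P_Y^*\psi)^2}{V^2}\le Kh_t.
\end{align}
Moreover,
\begin{align}
\sum_{t\le n}(\beta_t^2-\alpha_t^2)V_{X_t}=\Lambda_n-\Lambda_n^*+\lambda\sum_{t\le n}d_{X_t}\le\lambda\sum_{t\le n}d_{X_t}.
\end{align}
Since $(1-\alpha_t)^2\le2(1-\beta_t)^2+2(\beta_t^2-\alpha_t^2)$, the last two displays give $\langle S''\rangle_n\le KD_n$. Lemma~\ref{lem:line}(a), with a small constant $\eta$, yields $S''_n\le D_n+G$ for all $n$. Substituting this into~\eqref{eq:step1} proves~\eqref{eq:step2}.

\emph{Step 3: Confirmation.} We have $\log\rho_W(t)\ge\min\{Z_t,0\}-\log2$. If $C_1=\infty$, then~\eqref{eq:path} follows from~\eqref{eq:step2} with $S=S'$.

Suppose that $C_1<\infty$. Let $\widetilde P_t$ be the mixture of the rows used at time $t$ by the messages $m\ne W$, with weights $\rho_m(t-1)/(1-\rho_W(t-1))$. Then
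\begin{align}
Z_t-Z_{t-1}=\log\frac{P_{X_t}(Y_t)}{\widetilde P_t(Y_t)}\in[-b,b].\label{eq:dZ}
\end{align}
Given $\mc K_{t-1}$, this increment has mean $D(P_{X_t}\|\widetilde P_t)$, which is at most $C_1$ by convexity. Let $\xi'_t$ be the increment minus its conditional mean, and define
\begin{align}
\nu\triangleq\inf\{t:Z_t\ge0\},\qquad S_t\triangleq S'_{t\wedge\nu}+\frac C{C_1}\sum_{\nu<s\le t}\xi'_s.
\end{align}
Since $Z_0=-\log(M-1)$, we have $\nu\ge\frac1b\log(M-1)$. Thus, $S$ inherits~\eqref{eq:clock} from $S'$.

For $t<\nu$, inequality~\eqref{eq:step2} gives $Ct\ge\log M+Z_t-S_t-G$. For $t\ge\nu$, we use~\eqref{eq:step2} at time $\nu$ and the bound $Z_\nu\le b$ to get
\begin{align}
C\nu\ge\log M-S'_\nu-G,\qquad C_1(t-\nu)\ge Z_t-b-\sum_{\nu<s\le t}\xi'_s.
\end{align}
These combine to $Ct\ge\log M+\frac C{C_1}Z_t-S_t-G$. In both cases,
\begin{align}
Ct\ge\log M+\min\left\{Z_t,\frac C{C_1}Z_t\right\}-S_t-G.
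\end{align}
The function $z\mapsto\min\{z,\frac C{C_1}z\}$ is increasing and $1$-Lipschitz. It is therefore at least $\frac C{C_1}a-(a-z)^+$ for every $a\ge0$, which proves~\eqref{eq:path}.
\end{IEEEproof}

\subsection{Comparison with Brownian Motion}

\begin{lemma}\label{lem:upper}
Let $p>1$ and $V>0$, and let $S$ be the martingale of Lemma~\ref{lem:path}. Let $\sigma$ be a $(\mc K_t)$-stopping time that is either infinite or at most $\frac1b\log(M-1)$, and suppose that $q\triangleq\Prob{\sigma<\infty}<1$. For every $w\in[\frac12,2]$,
\begin{align}
\E{-S_\sigma-w\phi(\sigma);\,\sigma<\infty}\le w^{-\frac1{2p-1}}r\kappa_p(q)+K.
\end{align}
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:embed} with $\omega_0=(U,W)$ and $\omega_n=Y_n$. Let $B'_s\triangleq B_{r^2s}/r$, which is a Brownian motion. Set $u\triangleq\Theta_\sigma/r^2$, with $u=\infty$ when $\sigma=\infty$. By Lemma~\ref{lem:embed}(a) and (b), $u$ is a randomized stopping time of $B'$, it is finite with probability $q$, and $-S_\sigma=rB'_u$ when it is finite.

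On $\{\sigma<\infty\}$, put $v\triangleq V\sigma/r^2$, so that $\phi(\sigma)=rv^p$ by~\eqref{eq:phi-r}. Lemma~\ref{lem:embed}(c) and~\eqref{eq:clock}, both with $\eta=\frac1r$, give $\Theta_\sigma\le(V+\frac2r)\sigma+rG$. Equivalently, $r(u-v)\le\frac2Vv+G$. If $u>v$, then the mean value theorem and Young's inequality give
\begin{align}
r(u^p-v^p)\le pu^{p-1}\left(\frac2Vu+G\right)\le Ku^p+G.
\end{align}
Hence, $\phi(\sigma)\ge(r-K)u^p-G$, and this is also true if $u\le v$. By Proposition~\ref{prop:kappa}(b),
\begin{align}
\E{-S_\sigma-w\phi(\sigma);\,\sigma<\infty}&\le r\,\E{B'_u-w\left(1-\tfrac Kr\right)u^p;\,u<\infty}+K\\
&\le r\left(w\left(1-\tfrac Kr\right)\right)^{-\frac1{2p-1}}\kappa_p(q)+K.
\end{align}
Since $\kappa_p$ is bounded, dropping the factor $1-\frac Kr$ changes the right-hand side by at most a constant.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:converse}

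This section proves the upper bound on $\log M_p^*(N,\eps)$. Define the constant $c_1$ by $\phi(\frac{CT}{4b})=3c_1T$, and fix a constant $a_0\ge1$ with $e^{-a_0}\le c_1$. Let $a\triangleq A-a_0$ if $C_1<\infty$, and let $a\triangleq0$ otherwise. For an $(N,M,\eps)_p$-VLF code, set
\begin{align}
\Delta\triangleq\min\left\{\log M+\frac C{C_1}a-CT,\ \sqrt T\right\}.
\end{align}
It suffices to prove that $\Delta\le\Gamma+K$, because $\Gamma+K<\sqrt T$ for large $N$. We may assume that $\Delta\ge0$. Then $M\ge2$, since $\frac C{C_1}a<CT$.

\subsection{The Basic Inequality}

Take $S$ from Lemma~\ref{lem:path}, and define
\begin{align}
n_2&\triangleq\lceil2T\rceil,&\bar\tau&\triangleq\tau\wedge n_2,&\Omega&\triangleq\E{\phi(\tau)-\phi(\bar\tau)}\ge0,\\
\mc E&\triangleq\{\hW\ne W,\tau\le n_2\},&\mc C&\triangleq\{\hW=W,\tau\le n_2\},&H&\triangleq(a-Z_\tau)^+1\{\mc C\}.
\end{align}
We claim that, outside $\mc E$,
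\begin{align}
C\bar\tau\ge CT+\Xi,\qquad\Xi\triangleq\Delta-H-S_{\bar\tau}-G.\label{eq:Xi}
\end{align}
On $\mc C$, this follows from~\eqref{eq:path}. On $\{\tau>n_2\}$, we have $\frac34Cn_2\ge CT+\Delta$, and Lemma~\ref{lem:line}(b) gives $\frac14Cn_2\ge-S_{n_2}-G$. Adding these proves the claim.

For every real $x$,
\begin{align}
\left((1+x)^+\right)^p\ge1+px-6x^2.
\end{align}
For $p\ge1$, this follows from convexity. For $p<1$, it follows from Taylor's theorem when $|x|\le\frac12$, and the right-hand side is at most zero otherwise. Thus,~\eqref{eq:Xi} implies $\phi(\bar\tau)\ge\phi(T)+\Xi-K\Xi^2/T$ outside $\mc E$.

Optional stopping gives $\E{S_{\bar\tau}^2}\le KT$ and $\E{S_{\bar\tau};\mc E^{\rm c}}=-\E{S_\tau;\mc E}$. In particular, $\E{\Xi^2}\le KT+4\E{H^2}$. We substitute these facts into~\eqref{eq:budget} and use $\Prob{\mc E}\le\eps$ and $\Delta\ge0$. For large $N$, the result is
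\begin{align}
(1-\eps)\Delta+(\eps-\Prob{\mc E})\phi(T)+\Omega\le\E{-S_\tau-\phi(\tau);\,\mc E}+\E{H+\tfrac12H^2}+K.\label{eq:basic}
\end{align}

To control $H$, note that $H+\frac12H^2\le e^H-1\le e^{a-Z_\tau}1\{\mc C\}$. On $\{\tau=t\}$, the event $\{\hW=W\}$ has conditional probability $\rho_{\hW}(t)$ given $\mc F_t$. On that event, $e^{-Z_t}=(1-\rho_{\hW}(t))/\rho_{\hW}(t)$. Hence,
\begin{align}
\E{H+\tfrac12H^2;\,\tau=t}\le e^a\,\Prob{\mc E,\tau=t}\qquad\text{for every }t.\label{eq:H}
\end{align}

\subsection{The Case $\eps\le\frac1N$}

Here, $e^a\le\frac1\eps$, so~\eqref{eq:H} gives $\mathbb E[H+\frac12H^2]\le1$. By the Cauchy--Schwarz inequality, $\E{-S_\tau;\mc E}\le\sqrt{\eps KT}\le K$. Thus,~\eqref{eq:basic} yields $\Delta\le K\le\Gamma+K$.

\subsection{The Case $\eps>\frac1N$}

Now $A=\log N$, and $\Delta\ge0$ implies $L\triangleq\log(M-1)\ge\frac12CT$. Define
\begin{align}
n_1\triangleq\left\lfloor\frac{CT}{4b}\right\rfloor\le\frac L{2b},\qquad\mc E_1\triangleq\mc E\cap\{\tau\le n_1\},\qquad\mc E_2\triangleq\mc E\cap\{\tau>n_1\},\label{eq:n1}
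\end{align}
and let $q_i\triangleq\Prob{\mc E_i}$.

Late errors are expensive. On $\mc E_2$, we have $\phi(\tau)\ge3c_1T$, while Lemma~\ref{lem:line}(b) and $\tau\le n_2$ give $-S_\tau\le c_1T+G$. Therefore,
\begin{align}
\E{-S_\tau-\phi(\tau);\,\mc E_2}\le K-2c_1Tq_2.\label{eq:late}
\end{align}
We next show that
\begin{align}
\E{H+\tfrac12H^2}\le K+c_1Tq_2.\label{eq:H2}
\end{align}
If $C_1=\infty$, then $a=0$, and this follows from~\eqref{eq:H}. Suppose that $C_1<\infty$. By~\eqref{eq:H}, the event $\{\tau>n_1\}$ contributes at most $e^aq_2\le c_1Tq_2$. Up to time $n_1$, the bound~\eqref{eq:dZ}, which applies to every message, keeps the log-odds of all messages in $[-\frac32L,-\frac12L]$. Hence, $\Prob{\mc C,\tau\le n_1}\le e^{-L/2}$, and $H\le2L$ on this event. Its contribution is at most $(2L+2L^2)e^{-L/2}\le K$, which proves~\eqref{eq:H2}.

Combining~\eqref{eq:basic},~\eqref{eq:late}, and~\eqref{eq:H2}, and writing $\eps-q_1=(\eps-\Prob{\mc E})+q_2$, we get
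\begin{align}
(1-\eps)\Delta+cT(\eps-q_1)+\Omega\le\E{-S_\tau-\phi(\tau);\,\mc E_1}+K.\label{eq:key}
\end{align}

If $p\le1$, then $\phi(t)\ge Ct$ for $t\le T$, and $n_1\le T$. Lemma~\ref{lem:line}(b) then bounds the right-hand side of~\eqref{eq:key} by a constant. Hence, $\Delta\le K$.

If $p>1$, let $\sigma$ equal $\tau$ on $\mc E_1$ and $\infty$ elsewhere. This is a $(\mc K_t)$-stopping time, since the transmitter knows whether the decision is wrong. Lemma~\ref{lem:upper} and Proposition~\ref{prop:kappa}(c) give, for $w\in[\frac12,2]$,
\begin{align}
\E{-S_\tau-w\phi(\tau);\,\mc E_1}\le w^{-\frac1{2p-1}}r\kappa_p(\eps)+Kr(\eps-q_1)+K.\label{eq:w}
\end{align}
We use~\eqref{eq:w} with $w=1$ in~\eqref{eq:key}. Since $r=o(T)$, the term $Kr(\eps-q_1)$ is absorbed by the left-hand side, and
\begin{align}
(1-\eps)\Delta+cT(\eps-q_1)+\Omega\le r\kappa_p(\eps)+K.\label{eq:final}
\end{align}
Thus, $\Delta\le\Gamma+K$. \hfill\IEEEQED

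\section{Proof of Theorem~\ref{thm:timing}}\label{sec:timing}

We keep the notation of Section~\ref{sec:converse}, with $\bar\eps=\eps$. Since $\log N=o(r)$, the hypothesis gives $(1-\eps)\Delta=r\kappa_p(\eps)+o(r)$, which is positive for large $N$. By~\eqref{eq:final},
\begin{align}
T(\eps-q_1)=o(r),\qquad\Omega=o(r).
\end{align}
In particular, $q_1\to\eps$, so the error probability tends to $\eps$. Errors outside $\mc E_1$ contribute
\begin{align}
\E{\phi(\tau);\,\hW\ne W,\ \tau>n_1}\le\phi(n_2)(\eps-q_1)+\Omega=o(r).\label{eq:rest}
\end{align}

Inequality~\eqref{eq:key} gives $\E{-S_\tau-\phi(\tau);\mc E_1}\ge r\kappa_p(\eps)-o(r)$. Subtracting this from~\eqref{eq:w} yields, for every $w\in[\frac12,2]$,
\begin{align}
(1-w)\frac{\E{\phi(\tau);\mc E_1}}r\le\left(w^{-\frac1{2p-1}}-1\right)\kappa_p(\eps)+o(1).
\end{align}
Divide by $1-w$, let $N\to\infty$, and then let $w\uparrow1$ and $w\downarrow1$. The two limits show that $\frac1r\E{\phi(\tau);\mc E_1}\to\frac{\kappa_p(\eps)}{2p-1}$. Together with~\eqref{eq:rest} and~\eqref{eq:phi-r}, this proves~\eqref{eq:timing}. \hfill\IEEEQED

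\section{Conclusion}\label{sec:conclusion}

Under the assumptions of Theorem~\ref{thm:main}, we have determined $\log M_p^*(N,\eps)$ to within a constant for every fixed $p>0$. The term $-\frac C{C_1}A$ of~\cite{Yavas} is present for all $p$. At fixed $\eps$, it is the second-order term only for $p\le1$. For $p>1$, a larger positive term appears, because it pays to observe the noise before abandoning a message.

We have not identified the bounded term or found a closed form for $\kappa_p$. Channels with $V=0$ are not covered when $p>1$, and our constants are not uniform as $p\to1$ or $p\to\infty$. The code uses full feedback, and we do not know how much of $\Gamma$ can be attained with stop feedback alone.

\appendices

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:ach}

We construct a reliable base code, then a rule for abandoning it, and then combine the two.

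\subsection{The Base Code}

\begin{lemma}\label{lem:base}
For every $M\ge2$ and $a>0$, there is a code with error probability at most $2e^{-a}$ whose decoding time $\tau_0$ satisfies
\begin{align}
C\tau_0\le\log M+\frac C{C_1}a-S_{\tau_0}+G,\label{eq:base}
\end{align}
where $S$ is a $(\mc K_t)$-martingale with $S_0=0$ and bounded increments. For $n<\frac1b\log M$, we have $\tau_0>n$, the pairs $(X_t,Y_t)_{t\le n}$ are i.i.d.\ with law $P_X^*P_{Y|X}$, and $S_n=\sum_{t\le n}(\imath(X_t;Y_t)-C)$.
\end{lemma}

\begin{IEEEproof}
\emph{Tests.} Let $(x_{\rm A},x_{\rm R})$ satisfy $D(P_{x_{\rm A}}\|P_{x_{\rm R}})=C_1$. In a test of message $m$, the transmitter sends $x_{\rm A}$ if $W=m$ and $x_{\rm R}$ otherwise. We call the test true or false accordingly.

If $C_1<\infty$, the receiver sums $\log\frac{P_{x_{\rm A}}(Y)}{P_{x_{\rm R}}(Y)}$ over the outputs of the test. It accepts when the sum reaches $a$ and rejects when the sum falls to $-1$ or below. By Ville's inequality, a false test accepts with probability at most $e^{-a}$, and a true test rejects with probability at most $e^{-1}$. The length of a false test is tame, since it is at most the time that a fixed random walk with bounded increments and negative drift needs to fall to $-1$.

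If $C_1=\infty$, a test is one channel use, and it accepts if and only if $P_{x_{\rm R}}(Y)=0$. A false test never accepts, and a true test accepts with a fixed positive probability.

\emph{The code.} The common randomness contains $M$ infinite codewords with i.i.d.\ symbols of law $P_X^*$. In the $n$th communication step, the transmitter sends the $n$th symbol of codeword $W$. Let $\imath_n(m)$ be the sum of the information densities between codeword $m$ and the outputs of the first $n$ communication steps. For $j=0,1,\ldots$, the pair $(m,j)$ is \emph{triggered} at the first $n$ with $\imath_n(m)\ge\log M+j$. After each communication step, the newly triggered pairs are taken in a fixed order, and each leads to one test of its message. The decoder stops at the first acceptance and outputs the accepted message. If no test accepts, communication resumes.

Since the channel is memoryless, we may generate three independent objects in advance: the codebook together with an infinite run of communication outputs, an i.i.d.\ sequence of true tests, and an i.i.d.\ sequence of false tests.

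\emph{False tests.} Let $J_m$ be the number of pairs $(m,j)$ that are triggered in the infinite run, and let $J\triangleq\sum_{m\ne W}J_m$. Condition on $W$, its codeword, and the communication outputs. The processes $e^{\imath_n(m)}$, $m\ne W$, are then independent non-negative martingales that start at one. Hence, the $J_m$ are conditionally independent, and $J_m>j$ has conditional probability at most $e^{-j}/M$. It follows that
\begin{align}
\E J\le\frac1{1-e^{-1}}<2,\qquad\E{e^{J/2}}\le\left(1+\frac KM\right)^{M-1}\le e^K.
\end{align}
At most $J$ false tests are run, and $J$ is independent of the sequence of false tests. The error probability is therefore at most $2e^{-a}$. By Minkowski's inequality, applied given $J$, the total length of the false tests is tame.

\emph{Decoding time.} Let $J'$ be the number of rejections before the first acceptance in the sequence of true tests. It is geometric and tame. Since $\imath_n(W)\to\infty$, the time $\tau_0$ is finite almost surely.

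Let the increment of $S$ be $\imath(X_t;Y_t)-C$ in a communication step. If $C_1<\infty$, let it be $\frac C{C_1}\log\frac{P_{x_{\rm A}}(Y_t)}{P_{x_{\rm R}}(Y_t)}-C$ in a true test. Let it be zero at all other times. Because $d_x=0$ on the support of $P_X^*$, this defines a martingale.

Suppose that $n$ communication steps occur before decoding. All pairs $(W,j)$ triggered by step $n-1$ were rejected, so $\imath_{n-1}(W)<\log M+J'$. Hence, $\imath_n(W)\le\log M+J'+b$.

If $C_1<\infty$, let $n'$ be the total length of the true tests. Their log-likelihood ratios sum to at most $a+b$, since each rejection contributes a negative amount and at most one test accepts. Thus,
\begin{align}
S_{\tau_0}+C(n+n')\le\log M+J'+b+\frac C{C_1}(a+b).
\end{align}
Adding the time spent in false tests proves~\eqref{eq:base}. If $C_1=\infty$, then $S_{\tau_0}+Cn\le\log M+J'+b$, and all tests together take at most $J+J'+1$ channel uses. This again gives~\eqref{eq:base}.

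Finally, no pair is triggered before time $\frac1b\log M$, which proves the last assertion.
\end{IEEEproof}

\subsection{The Abandonment Rule}

As in~\eqref{eq:n1}, let $n_1=\lfloor\frac{CT}{4b}\rfloor$.

\begin{lemma}\label{lem:lower}
Let $p>1$, $V>0$, $k\triangleq\lceil r\rceil$, and $q\in[0,\bar\eps]$. Let $\omega_t=(X_t,Y_t)$, $t\ge1$, be i.i.d.\ with law $P_X^*P_{Y|X}$, and let $S_n=\sum_{t\le n}(\imath(X_t;Y_t)-C)$. There is a stopping time $\sigma$ of $(\omega_t)$, with an independent seed, that takes values in $\{0,\ldots,n_1-k\}\cup\{\infty\}$ and satisfies
\begin{align}
\Prob{\sigma<\infty}=q,\qquad\E{-S_\sigma-\phi(\sigma+k);\,\sigma<\infty}\ge r\kappa_p(q)-K.\label{eq:lower}
\end{align}
\end{lemma}

\begin{IEEEproof}
We call the expectation in~\eqref{eq:lower} the payoff of $\sigma$.

\emph{Discretization.} Apply Lemma~\ref{lem:embed}. Here, $\langle S\rangle_n=Vn$, so $\Theta_n\to\infty$. Let $B'_s\triangleq B_{r^2s}/r$. Let $u$ be a randomized stopping time of $B'$ with $\Prob{u<\infty}=q$, whose seed is independent of $(\zeta_j)$. Set $\sigma_0\triangleq\inf\{n:\Theta_n\ge r^2u\}$, which is finite exactly when $u$ is finite.

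On that event, Lemma~\ref{lem:embed}(b) gives $-S_{\sigma_0}\ge rB'_u-K$. If $\sigma_0\ge1$, then $\Theta_{\sigma_0-1}<r^2u$, and Lemma~\ref{lem:embed}(c) with $\eta=\frac Vr$ gives
\begin{align}
V(\sigma_0-1)\left(1-\frac1r\right)\le r^2u+rG.
\end{align}
This inequality is trivial if $\sigma_0=0$. Since $k\le r+1$, the quantity $v\triangleq V(\sigma_0+k)/r^2$ satisfies $v\le u+\frac1r(2u+G)$. By the mean value theorem, $r(v^p-u^p)\le p(3u+G)^p$. Hence,
\begin{align}
\phi(\sigma_0+k)=rv^p\le(r+K_1)u^p+G,
\end{align}
where $K_1$ and the moment bounds on $G$ do not depend on $u$. We choose $u$ within $\frac1r$ of the supremum in Proposition~\ref{prop:kappa}(b) for $w=1+\frac{K_1}r$. The payoff of $\sigma_0$ is then at least
\begin{align}
r\left(1+\frac{K_1}r\right)^{-\frac1{2p-1}}\kappa_p(q)-K\ge r\kappa_p(q)-K.
\end{align}

\emph{Removing the Brownian motion.} The event $\{\sigma_0\le n\}=\{r^2u\le\Theta_n\}$ and the variables $\omega_1,\ldots,\omega_n$ are determined by the seed of $u$, by $\zeta_0,\ldots,\zeta_n$, and by $B$ up to $\Theta_n$. By Lemma~\ref{lem:embed}(d) and the strong Markov property, they are jointly independent of $(\omega_j)_{j>n}$. Therefore, $\pi_n\triangleq\Prob{\sigma_0\le n\mid\omega_1,\omega_2,\ldots}$ is a function of $\omega_1,\ldots,\omega_n$, and it is non-decreasing in $n$. For an independent uniform $\zeta$, the stopping time $\inf\{n:\pi_n\ge\zeta\}$ has the same joint law with $(\omega_t)$ as $\sigma_0$. We replace $\sigma_0$ by this stopping time.

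\emph{Truncation.} Let $\sigma_1$ equal $\sigma_0$ if $\sigma_0\le n_1-k$ and $\infty$ otherwise, and let $q'\triangleq\Prob{\sigma_1<\infty}\le q$. For $t\ge n_1$, we have $\phi(t)\ge ct$. Hence, Lemma~\ref{lem:line}(b) gives $-S_{\sigma_0}-\phi(\sigma_0+k)\le G-cT$ on $\{n_1-k<\sigma_0<\infty\}$. The payoff of $\sigma_1$ is thus at least $r\kappa_p(q)-K+cT(q-q')$.

Finally, let $\sigma=0$ with probability $\theta\triangleq\frac{q-q'}{1-q'}$, independently of everything else, and let $\sigma=\sigma_1$ otherwise. Then $\Prob{\sigma<\infty}=q$. We have $(1-\theta)(q-q')=\theta(1-q)$, and $\phi(k)\le K$ by~\eqref{eq:phi-r}. The payoff of $\sigma$ is therefore at least
\begin{align}
r\kappa_p(q)-K+\theta\left[(1-q)cT-r\kappa_p(q)\right].
\end{align}
The bracket is positive for large $N$.
\end{IEEEproof}

\subsection{The Combined Code}

Let $K_0$ be a constant to be chosen last. The constants $K$ below do not depend on it, although the required size of $N$ may. Set
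\begin{align}
M\triangleq\left\lfloor\exp\left\{CT+\Gamma-\frac C{C_1}A-K_0\right\}\right\rfloor,\qquad\Delta\triangleq\log M+\frac C{C_1}A-CT.
\end{align}
If $M\le1$, the lower bound follows from $M_p^*\ge1$. Otherwise, $\Gamma-K_0-\log2\le\Delta\le\Gamma-K_0$, so $|\Delta|\le\sqrt T$. It suffices to construct an $(N,M,\eps)_p$-VLF code.

We use Lemma~\ref{lem:base} with $a=A+\log4$, so that the base code errs with probability at most $\frac12e^{-A}$. By~\eqref{eq:base},
\begin{align}
C\tau_0\le CT+\Xi,\qquad\Xi\triangleq\Delta-S_{\tau_0}+G.
\end{align}
Lemma~\ref{lem:line}(b) gives $|S_{\tau_0}|\le\frac C2\tau_0+G$, so $\tau_0/T$ is tame. The same lemma with $\eta=T^{-1/2}$ then shows that $|\Xi|/\sqrt T$ is tame. In particular, Markov's inequality for the fourth moment gives
\begin{align}
\Prob{\tau_0>2T}\le KT^{-2}.\label{eq:tail}
\end{align}
With $\bar p\triangleq\max\{p,2\}$, we have $(1+x)^p\le1+px+K(x^2+|x|^{\bar p})$ for $x\ge-1$. Taking $x=\Xi/(CT)$ and using the tameness of $|\Xi|/\sqrt T$, we obtain
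\begin{align}
\phi(\tau_0)\le\phi(T)+\Delta-S_{\tau_0}+G.\label{eq:cost0}
\end{align}

Let $q\triangleq\eps-e^{-A}$, and note that $e^{-A}=\min\{\eps,\frac1N\}$. The code is abandoned at a time $\sigma$ with $\Prob{\sigma<\infty}=q$, defined as follows.

\emph{Case 1: $p\le1$ or $q=0$.} The common randomness sets $\sigma=0$ with probability $q$ and $\sigma=\infty$ otherwise. If $\sigma=0$, the decoder stops at once. Otherwise, the base code is run. We put $k=0$. The error probability is at most $q+\frac12e^{-A}\le\eps$.

\emph{Case 2: $p>1$ and $q>0$.} Here, $A=\log N$ and $\log M\ge\frac12CT$, so $n_1<\frac1b\log M$. Take $\sigma$ and $k$ from Lemma~\ref{lem:lower}, applied to the first $n_1$ channel uses of the base code, and include the seed in $U$. The transmitter can compute $\sigma$ from the feedback.

Since $C>0$, there are $x_0$ and $y_0$ with $P_{x_0}(y_0)>P_Y^*(y_0)$. The transmitter follows the base code through time $\sigma$ and sends $x_0$ afterwards. An \emph{alarm} occurs at time $t\in\{k,\ldots,n_1\}$ if the fraction of $y_0$ among the last $k$ outputs is at least $\frac12(P_{x_0}(y_0)+P_Y^*(y_0))$. The receiver runs the base decoder. It also stops, with output $1$, at the first alarm or at time $\lceil2T\rceil$, if it has not stopped before.

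Couple this code with the unmodified base code so that the two agree through time $\sigma$. Let $\mc D$ be the event that at least one of the following occurs:
\begin{itemize}
\item the outputs of the base code produce an alarm;
\item $\sigma<\infty$, and the outputs at times $\sigma+1,\ldots,\sigma+k$ fail the alarm test;
\item $\tau_0>2T$.
\end{itemize}
Hoeffding's inequality and~\eqref{eq:tail} give $\Prob{\mc D}\le(n_1+1)e^{-ck}+KT^{-2}\le KT^{-2}$. Outside $\mc D$, the code behaves as the base code if $\sigma=\infty$, and it stops by time $\sigma+k$ otherwise. Its error probability is at most $q+\frac1{2N}+\Prob{\mc D}\le\eps$. The event $\mc D$ contributes at most $\phi(\lceil2T\rceil)\Prob{\mc D}\le K$ to $\E{\phi(\tau)}$.

\emph{The delay constraint.} In both cases,
\begin{align}
\E{\phi(\tau)}\le\E{\phi(\sigma+k);\,\sigma<\infty}+\E{\phi(\tau_0);\,\sigma=\infty}+K.
\end{align}
We have $\sigma<\tau_0$ whenever $\sigma$ is finite, and $\E{\tau_0}<\infty$. Optional stopping at $\sigma\wedge\tau_0$ therefore gives $\E{S_{\tau_0};\sigma=\infty}=-\E{S_\sigma;\sigma<\infty}$. By~\eqref{eq:cost0},
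\begin{align}
\E{\phi(\tau)}\le(1-q)(\phi(T)+\Delta)-\E{-S_\sigma-\phi(\sigma+k);\,\sigma<\infty}+K.\label{eq:cost}
\end{align}
If $p\le1$, the last expectation and $\Gamma$ are both zero. If $p>1$, that expectation is at least $r\kappa_p(q)-K$, by Lemma~\ref{lem:lower} in Case 2 and trivially when $q=0$. Proposition~\ref{prop:kappa}(a) and (c) give
\begin{align}
r\kappa_p(\eps)-r\kappa_p(q)\le r\frac{e^{-A}}\eps\kappa_p(\eps)\le Kre^{-A/2}\le\frac{Kr}{\sqrt N}\le K.
\end{align}
Thus, for every $p$, the last expectation in~\eqref{eq:cost} is at least $(1-\eps)\Gamma-K$. Since $\eps-q\le\frac1N$, replacing $1-q$ by $1-\eps$ in~\eqref{eq:cost} costs at most a constant. Hence,
\begin{align}
\E{\phi(\tau)}\le(1-\eps)\phi(T)+(1-\eps)(\Delta-\Gamma)+K\le(1-\eps)\phi(T)-(1-\bar\eps)K_0+K.
\end{align}
Choosing $K_0=K/(1-\bar\eps)$ gives~\eqref{eq:budget}. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

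The variable $\sup_s(|B_s|-\frac12s^p)$ is integrable, since $s^p\ge s-1$. Hence, the expectation in~\eqref{eq:kappa} is well defined. It equals $-\infty$ unless $u^p$ is integrable on $\{u<\infty\}$, and in that case $B_u$ is integrable there as well. The identity $\kappa_p(0)=0$ is immediate.

(a) For the lower bound, fix $x>0$. Stop at time $x^2$ if $B_{x^2}\ge xQ^{-1}(q)$, and never stop otherwise. The payoff is $x\varphi(Q^{-1}(q))-qx^{2p}$, and we maximize it over $x$.

For the upper bound, let $u$ have a finite payoff, and write $x^2\triangleq\E{u\mid u<\infty}$. For $\theta>0$, optional stopping and Fatou's lemma give
\begin{align}
\E{\exp\left\{\theta B_u-\tfrac12\theta^2u\right\};\,u<\infty}\le1.
\end{align}
By Jensen's inequality, $\theta\,\E{B_u\mid u<\infty}\le\log\frac1q+\frac12\theta^2x^2$. Optimizing over $\theta$ gives $\E{B_u\mid u<\infty}\le x\sqrt{2\log\frac1q}$. Since $\E{u^p\mid u<\infty}\ge x^{2p}$, the payoff is at most $qF_p\big(\sqrt{2\log\frac1q}\big)$. This is at most $K\sqrt q$ because $F_p$ is a power function. As $q\to0$, both $\varphi(Q^{-1}(q))/q$ and $\sqrt{2\log\frac1q}$ are asymptotic to $Q^{-1}(q)$, which proves the statement about the ratio.

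(b) Let $\mu\triangleq w^{-\frac1{2p-1}}$, $B'_s\triangleq B_{\mu^2s}/\mu$, and $u'\triangleq u/\mu^2$. Then $B'$ is a Brownian motion, and $B_u-wu^p=\mu(B'_{u'}-(u')^p)$.

(c) Take a rule that stops with probability $\eps$. Follow it with probability $\frac q\eps$, and never stop otherwise. The new rule stops with probability $q$, which gives the first inequality. Next, take a rule that stops with probability $q$. Follow it with probability $\frac{1-\eps}{1-q}$, and stop at time zero otherwise. The new rule stops with probability $\eps$, which gives the second inequality. \hfill\IEEEQED

\section{Proofs of Lemmas~\ref{lem:line} and~\ref{lem:embed}}\label{app:tools}

For Lemma~\ref{lem:line}, let $\theta=c'\eta$ for a small constant $c'$, and use $e^x\le1+x+x^2e^{|x|}$. In part (a), the processes $\exp\{\pm\theta S_n-K\theta^2\langle S\rangle_n\}$ are supermartingales. In part (b), the same holds with $n$ in place of $\langle S\rangle_n$. We take $c'$ so small that $K\theta\le\eta$. By Ville's inequality, the supremum of $|S_n|-\eta\langle S\rangle_n$ in part (a), or of $|S_n|-\eta n$ in part (b), exceeds $x/\eta$ with probability at most $2e^{-c'x}$. Hence, $\eta$ times this supremum is tame.

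For Lemma~\ref{lem:embed}, generate $\omega_0$ from $\zeta_0$. Suppose that $\omega_0,\ldots,\omega_{n-1}$ and $\Theta_{n-1}$ have been constructed. The conditional law of $S_{n-1}-S_n$ given these values of $\omega$ is centered and has finite support. It is therefore a finite mixture of centered laws with at most two atoms each. Split $\zeta_n$ into two independent uniform variables, and use the first to select a component. Let $\Theta_n$ be the first time $s\ge\Theta_{n-1}$ at which $B_s-B_{\Theta_{n-1}}$ is an atom of that component.

Brownian motion leaves an interval $(-x,x')$ with the centered law on $\{-x,x'\}$, after a mean time $xx'$ that equals the variance of this law. Hence, $B_{\Theta_n}-B_{\Theta_{n-1}}$ has the required conditional law. Use the second uniform variable to draw $\omega_n$ from its conditional law given the past and this increment. Properties (a) and (b) follow. Property (d) follows if the same mixture is used at every step.

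Given $\zeta_0,\ldots,\zeta_{n-1}$ and the path of $B$ up to $\Theta_{n-1}$, the increment $\Theta_n-\Theta_{n-1}$ has mean $\langle S\rangle_n-\langle S\rangle_{n-1}$. It is at most the exit time of Brownian motion from a fixed interval, which has a finite exponential moment. Thus, $\Theta_n-\langle S\rangle_n$ is a martingale that satisfies the hypothesis of Lemma~\ref{lem:line}(b), and property (c) follows. \hfill\IEEEQED

\end{document}
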